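\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\scriptsize$\blacksquare$}~\textbf{#1}}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{\bf The Price of Being Model-Free\\ under Local Reward Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning with $S$ states, $A$ actions and horizon $H$. A learner is called model-free if it uses $o(S^2A)$ space. Such learners are known to nearly match model-based ones, both in stationary MDPs and under unrestricted changes. They are widely believed to be slower after a \emph{local} change, but the evidence concerns particular algorithms. We prove this belief from the memory limit alone. Suppose that the dynamics are fixed, that only $G$ reward entries ever change, and that changes occur at rate $\epsilon$ per episode. We give a learner that stores transition counts and picks a history for each reward entry by intersecting confidence intervals. It is told neither where nor when rewards change, and its average loss over long runs is $\tO(H\sqrt{G\epsilon})$. In contrast, for $\epsilon\le1/(S^2\log S)$, every learner with at most $cS^2A$ bits has average loss $\widetilde\Omega(\sqrt{S\epsilon})$ on an instance with $G=\mc O(\log SA)$ and $H=\mc O(\log\log S)$, even if each new reward function is disclosed to it. For fixed $A$, this is the loss of restarting Q-learning at every change. With two actions and near-linear memory, a single changing entry forces the same loss. For fixed $A$, we also determine the trade-off between memory and loss up to logarithmic factors.
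\end{abstract}

\section{Introduction}

A small change in what is rewarded can call for new behavior almost everywhere. When its charging dock is moved, a robot must revise its route from every room, although the building is as it was. A learner that kept a map only has to find the dock and plan again. A learner that kept only action values seems bound to walk the corridors once more. This contrast is a standard behavioral test for telling model-based from model-free control, in neuroscience \cite{daw} and in reinforcement learning (RL) \cite{loca}. Experiments with specific algorithms, however, cannot exclude a cleverer method that adapts quickly from a small summary of its past.

In tabular RL theory, an algorithm is \emph{model-free} if it uses $o(S^2A)$ space, too little to hold the transition kernel \cite{strehl,jin18}. Whether such algorithms can learn as efficiently as model-based ones is a long-standing question; see \cite{jin18} and \cite[Question~1]{zhang20}. The answer is positive for stationary problems \cite{zhang20,zurek}. It is also positive, up to horizon and logarithmic factors, when the whole MDP may change \cite{mao,wei}, because there a stored model is of no use in the worst case. The remaining case is the one in which a model is supposed to help. We therefore ask: \emph{Can a learner that is unable to store the model adapt to local changes as fast as one that can, and if not, what does the missing memory cost?}

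\medskip\noindent\textbf{Related Work.}
Known separations restrict how the learner accesses or represents the problem. Sun et al.\ \cite{sun} prove an exponential gap for learners that see states only through a value-function class, and they note that this is no restriction in the tabular case. Other gaps concern specified families of methods \cite{tu,pinon,cheikhi}. We know of no published regret lower bound that separates all tabular learners with $o(S^2A)$ bits from model-based learners.

Our algorithm rests on an idea of Maity, Modak and Toso \cite{maity}. They give each model component its own history, extended for as long as its confidence sets have a common point, in the manner of \cite{lepski,gn}. The error of a component then depends only on its own age. In their setting, samples come from an external distribution covering all state--action pairs, change times are known, and full transition counts are kept. They prove no lower bounds and do not consider model-free learners.

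For a learner that must explore, the general regret bound over $K$ episodes with $L$ stationary periods is $\tO(\sqrt{H^5SALK})$ \cite{wei}. For bandits whose arms are divided into known classes, Levy, Touitou and Rosenberg \cite{levy} charge each change only to its class. Their result contains the one-state case of our Theorem~\ref{thm:upper}(a), and does not need to know $L$. Our exploration bonus is a deterministic form of the multiscale sampling quotas in \cite{ago,levy}. The planning step follows \cite{azar}. Reusing transition data across disclosed rewards is studied in \cite{task,wu}.

Our lower bound borrows two ideas. Rewards can serve as queries about transition rows, as in reward-free RL \cite{jin20}, and a short string cannot answer a random query about a long one \cite{antv}. The queries in \cite{jin20} vary on the order of $S$ rewards. We show that the maximization in the Bellman equation lets $\mc O(\log S)$ rewards pose order $S$ orthogonal queries. We make two contributions.

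\medskip\noindent$\bullet$ \textbf{Fast adaptation with a stored model.} We give a learner whose regret from changes is $\tO(H\sqrt{GLK})$, where $G$ is the number of entries that ever change (Section~\ref{sec:alg}). Its other regret terms do not grow with $L$.

\medskip\noindent$\bullet$ \textbf{Slow adaptation without one.} We prove a lower bound of $\widetilde\Omega(\sqrt{SLK})$ for all model-free learners when the stationary periods are long, with $G$ logarithmic (Section~\ref{sec:results}). For fixed $A$, we match our bounds across memory sizes.

\section{Background and Problem Formulation}

The state space is a disjoint union of known layers $\mc S_1,\dots,\mc S_H$ with $S$ states in total. The actions are $\mc A=\{0,\dots,A-1\}$, where $A\ge2$. We write $x=(s,a)$ for a pair and $d:=SA$. An episode starts from $\rho\in\Delta(\mc S_1)$. A pair $x$ in layer $h<H$ leads to a state drawn from an unknown row $P_x\in\Delta(\mc S_{h+1})$. We write $P_xv$ for the expectation of $v$, with $P_xv:=0$ in the last layer.

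Let $q^\pi(x)$ be the probability that policy $\pi$ visits $x$, so that $\sum_xq^\pi(x)=H$. Put $\mu(x):=\max_\pi q^\pi(x)$. For a reward function $f$, let $V_f^*$ be the optimal value function and $J^*(f):=\max_\pi\ip{q^\pi}{f}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and tildes hide powers of $\log(dK)$.

\head{Deployments and Observations.} There are $K\ge2$ episodes. A visit to $x$ in episode $k$ yields a successor and an independent reward in $[0,1]$ with mean $R_k(x)$. The reward laws are fixed before the interaction, and each visit uses fresh randomness. The learner observes only its own trajectories.

\begin{assumption}\textbf{(Local Changes)}\label{ass}
The episodes split into at most $L\le K$ intervals, called deployments, on each of which $R_k$ is constant. There is a set $\mc C$ of at most $G$ pairs, $1\le G\le d$, outside which $R_k$ does not depend on $k$. The learner knows $K$, $L$ and $G$.
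\end{assumption}

Fixed dynamics with locally changing rewards is also the design of the test in \cite{loca}. Let $q_k(x)$ be the conditional probability of visiting $x$ in episode $k$, given everything decided before that episode starts. The dynamic regret is
\[
\mc R_K:=\E\sum_{k=1}^K\big[J^*(R_k)-\ip{q_k}{R_k}\big].
\]
We call $\mc R_K/K$ the average loss and $\epsilon:=L/K$ the change rate.

\head{Memory.} An \emph{$M$-bit learner} carries only a string in $\{0,1\}^M$ from one episode to the next. Its actions and its next string may depend arbitrarily on the current string, the episode index, the observations so far in the episode, and a read-only random seed. Computation is free.

\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}
\begin{problem}
Under Assumption~\ref{ass}, decide whether learners with $o(S^2A)$ bits can match the regret of unrestricted learners. More generally, find how the best achievable regret depends on $M$.
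\end{problem}\end{minipage}}

\section{Our Proposed Algorithm}\label{sec:alg}

The learner never discards transition data, and it decides entry by entry how much reward data to trust. Exploration raises two difficulties. An entry that is not visited can improve unnoticed, so it needs a recurring bonus. Giving that bonus to all $d$ entries would cost $\sqrt{dLK}$, so it is reserved for entries that have been caught changing. Throughout, let
\[
\Lambda:=5\log(2dK),\qquad W:=\lceil\sqrt{GK/L}\rceil .
\]
The episodes are cut into \emph{blocks} of length $w$, and $k_0$ denotes the first episode of the block containing $k$. Statistics with subscript $k$ use data from before episode $k$. Each observed reward $r$ is replaced by a Bernoulli$(r)$ bit, which preserves its mean.

\head{Candidate Histories.} For each pair $x$ and level $j\ge0$, group the reward samples of $x$ into consecutive \emph{batches} of size $2^j$. A completed batch with average $\bar r$ has the interval
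\[
\big[\bar r-\sqrt{\Lambda/2^j},\ \bar r+\sqrt{\Lambda/2^j}\big]\cap[0,1].
\]

\head{History Selection and Marking.} Take the latest completed batch of each level. Intersect their intervals in the order $j=0,1,\dots$, stopping before the intersection becomes empty. Let $\widehat R_k(x)$ be the midpoint of the result, or $1/2$ if there is no sample.

We also intersect all intervals ever completed for $x$. Let $\underline z_k(x)$ be their largest lower endpoint and $\overline z_k(x)$ their smallest upper endpoint, initially $0$ and $1$. The pair is \emph{marked} in episode $k$ if $\underline z_{k_0}(x)>\overline z_{k_0}(x)$, or if it lies in an input set $\mc C_0$. Both endpoints are monotone in $k$, so marks are permanent.

\head{Reward Indices.} For $0\le j\le\lceil\log_4K\rceil$, a counter $c^j_k(x)$ counts visits to $x$. It is reset to zero at the start of episodes $1,\,1+2^jW,\,1+2\cdot2^jW,\dots$. Let $\beta_k(x):=\max\{2^{-j}:c_k^j(x)<4^j\}$; the top level always qualifies. Define
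\begin{equation}\label{eq:index}
U_k(x):=\begin{cases}\min\{1,\ \widehat R_k(x)+8\sqrt\Lambda\,\beta_k(x)\}&\text{if $x$ is marked},\\ \overline z_{k_0}(x)&\text{otherwise}.\end{cases}
\end{equation}

\head{Computing the Policy.} Let $n_k(x)$ be the larger of $1$ and the number of visits to $x$. Let $\widehat P_{k,x}$ be the empirical row, or any distribution on the next layer if $x$ is unvisited. To \emph{plan with} a function $U$ taking values in $[0,1]$, compute backwards over the layers
\begin{equation}\label{eq:plan}
\begin{gathered}
\overline Q(x):=\min\{H,\ U(x)+b_k(x)+\widehat P_{k,x}\overline V\},\qquad \overline V(s):=\max_a\overline Q(s,a),\\
b_k(x):=H\sqrt{\Lambda/n_k(x)}+2H^2S\Lambda/n_k(x),
\end{gathered}
\end{equation}
with $\widehat P_{k,x}\overline V:=0$ in the last layer, and let $\pi_k$ be greedy for $\overline Q$.

\begin{algorithm}[h]
\caption{Stored Dynamics with Adaptive Reward Histories}\label{alg}
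\begin{algorithmic}[1]
\Require $K,L,G$; initial marks $\mc C_0$; block length $w$; audit probability $p$.
\For{each block}
\State With probability $p$, draw a pair $x$ uniformly and let the block \emph{audit} $x$.
\For{each episode $k$ of the block}
\State If the block audits $x$, plan with the indicator $\mathbf 1_x$. Otherwise plan with $U_k$.
\State Run $\pi_k$ and update all statistics.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

For each pair, the learner keeps $S$ successor counts and a constant number of integers per level. An interval endpoint is described by a level and a batch sum. The memory is thus $\mc O(SA(S+\log K)\log K)$ bits.

\section{Main Results}\label{sec:results}

Theorem~\ref{thm:upper} bounds the regret of Algorithm~\ref{alg}. Theorems~\ref{thm:lower} and~\ref{thm:one} show that smaller memory cannot achieve this bound. Corollary~\ref{cor} gives the resulting trade-off.

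\begin{theorem}\textbf{(Regret with a stored model)}\label{thm:upper}
Let Assumption~\ref{ass} hold, with unknown deployment boundaries.
\begin{itemize}
\item[(a)] If $\mc C$ is known, Algorithm~\ref{alg} with $\mc C_0=\mc C$, $w=1$ and $p=0$ satisfies
\[
\mc R_K=\tO\big(H\sqrt{GLK}+\sqrt{H^3SAK}+H^2S^2A\big).
\]
\item[(b)] If $\mc C$ is unknown, Algorithm~\ref{alg} with $\mc C_0=\varnothing$, $w=\lceil\sqrt K\rceil$ and $p=K^{-1/4}$ satisfies
\[
\mc R_K=\tO\big(H\sqrt{GLK}+H^2S^3A^2K^{3/4}\big).
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:upper}.} In the general bound \cite{wei}, the size $SA$ of the MDP multiplies $L$. In part (a), the product $SAL$ becomes the sum $SA+GL$. Part (b) shows that finding $\mc C$ has a cost independent of $L$. In both cases the average loss is $\tO(H\sqrt{G\epsilon})$ once $K\ge\mathrm{poly}(S,A,H)/\epsilon^2$.

\medskip
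The lower bounds hold for a stronger kind of learner. An \emph{informed} $M$-bit learner is told $\mc C$ and the boundaries, and receives each reward function at the start of its deployment. Its memory limit is enforced only at the ends of deployments.

\begin{theorem}\textbf{(Regret without a stored model)}\label{thm:lower}
Let $S\ge64\log_2A$, $SA\le M\le2^{-12}S^2A$ and $1\le L\le K$. For every informed $M$-bit learner, there is an instance of Assumption~\ref{ass} with $G\le2\log_2(SA)$ and $H\le3+\log_2\log_2S$ on which
\begin{equation}\label{eq:lower}
\mc R_K\gtrsim\frac1{\log(SA)}\min\left\{\sqrt{SLK},\ K\sqrt{\frac{SA}{M\log S}}\right\}.
\end{equation}
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:lower}.} If $\epsilon\le1/(S^2\log S)$, the first term is the minimum for every admissible $M$. The average loss is then $\widetilde\Omega(\sqrt{S\epsilon})$. On long runs of the same instances, Algorithm~\ref{alg} attains $\tO(\sqrt\epsilon)$ without being informed. To reach the same loss, a model-free learner needs deployments that are longer by a factor $\widetilde\Omega(S)$. If space is counted in words of $\mc O(\log K)$ bits, the theorem covers all learners with $o(S^2A/\log K)$ words.

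\begin{theorem}\textbf{(One changing entry)}\label{thm:one}
Let $A=2$, $S\le M\le2^{-11}S^2$ and $K\ge LM$. For every informed $M$-bit learner, there is an instance with $G=1$ and $H=3$ on which $\mc R_K\gtrsim(S/M)^{3/2}\sqrt{SLK}$.
\end{theorem}

Thus a learner whose memory is within logarithmic factors of a Q-table pays $\widetilde\Omega(\sqrt{SLK})$ when just one terminal reward is revalued. Our last result shows that, for fixed $A$, both terms of \eqref{eq:lower} are sharp.

\begin{corollary}\textbf{(Memory--loss trade-off)}\label{cor}
Fix $A$. Consider the instances with $S$ states, $H\le3+\log_2\log_2S$ and $G=\lfloor2\log_2(SA)\rfloor$. Let $\ell^*(M)$ be the minimax average loss of $M$-bit learners that are told $\mc C$ and the boundaries, but not the rewards. There is a constant $C$, depending only on $A$, such that for $S\ge C$ and $K\ge S^C/\epsilon^2$,
\[
\ell^*(M)=\begin{cases}
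\widetilde\Theta\big(\sqrt\epsilon+\min\{\sqrt{S\epsilon},\sqrt{S/M}\}\big),& CS\log^2K\le M\le2^{-12}S^2A,\\[2pt]
\widetilde\Theta(\sqrt\epsilon),& M\ge CS(S+\log K)\log K.
\end{cases}
\]
\end{corollary}

\noindent\textbf{Discussion of Corollary~\ref{cor}.} For $\epsilon\le S^{-2}$, the trade-off is a single step. Between the size of a Q-table and the size of the model, extra memory gains at most logarithmic factors over restarting from scratch. Once the model fits, the loss falls by a factor $\sqrt S$.

\section{Proof of Main Results}

Lemmas~\ref{lem:conc}--\ref{lem:acc} control the reward indices, and they hold whatever policies are played. Lemma~\ref{lem:plan} turns index errors into policy loss, and Lemma~\ref{lem:audit} handles changing entries that are not yet marked. For the lower bounds, Lemma~\ref{lem:bottle} reduces the problem to building many queries, and Lemma~\ref{lem:parity} builds them from few rewards. Lemma~\ref{lem:partial} treats intermediate memory. The theorems are assembled at the end.

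\subsection{Concentration and Reward Indices}

Let $\mc F$ consist of $R_1,\dots,R_K$ and the $d$ indicators $\mathbf 1_x$. This family is not random.

\begin{lemma}\textbf{(Concentration)}\label{lem:conc}
There is an event $\mc E$ of probability at least $1-(dK)^{-3}$ on which the following hold for all $x$ and $k$.
\begin{itemize}
\item[(E1)] The interval of each completed batch contains the average of the true means of its samples.
\item[(E2)] $|(\widehat P_{k,x}-P_x)V_f^*|\le H\sqrt{\Lambda/n_k(x)}$ for all $f\in\mc F$.
\item[(E3)] $|(\widehat P_{k,x}-P_x)v|\le P_x|v|/H+2H^2S\Lambda/n_k(x)$ whenever $\|v\|_\infty\le H$.
\item[(E4)] In every interval $I$ of episodes, $x$ is visited at least $\frac12\sum_{k\in I}q_k(x)-\Lambda$ times.
\end{itemize}
\end{lemma}
\begin{proof}
The centered reward samples of $x$ are martingale differences, each with conditional range of length one. By the Azuma--Hoeffding inequality, (E1) fails for a given batch with probability at most $2e^{-2\Lambda}$. There are at most $2dK$ batches.

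For unvisited pairs, (E2) and (E3) are trivial. Otherwise, draw the successors of $x$ in advance and fix the sample size $n\le K$. By Hoeffding's inequality, (E2) fails for a given $(x,n,f)$ with probability at most $2e^{-2\Lambda}$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$, the empirical frequency of $s'$ is within
\[
\sqrt{2P_x(s')\Lambda/n}+2\Lambda/(3n)\le P_x(s')/H+2H\Lambda/n
\]
of $P_x(s')$. Multiplying by $|v(s')|$ and summing over $s'$ gives (E3).

If $X$ is Bernoulli with mean $q$, then $\E e^{q/2-X}\le1$. Markov's inequality for the resulting supermartingale shows that (E4) fails for a given $(x,I)$ with probability at most $e^{-\Lambda}$. All these probabilities sum to at most $11d^2K^2e^{-\Lambda}\le(dK)^{-3}$.
\end{proof}

The next lemma adapts the age bound of \cite[Lemma~3]{maity} to batches.

\begin{lemma}\textbf{(Error in terms of recent samples)}\label{lem:age}
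On $\mc E$, suppose the last $\nu\ge0$ samples of $x$ before episode $k\le K+1$ all have mean $r\in[0,1]$. Then each of $|\widehat R_k(x)-r|$, $\overline z_k(x)-r$ and $r-\underline z_k(x)$ is at most $4\sqrt{\Lambda/(\nu+1)}$.
\end{lemma}
\begin{proof}
The case $\nu=0$ is trivial. Otherwise let $j$ be the largest integer with $2^{j+1}\le\nu+1$. For $i\le j$, the latest completed batch of level $i$ exists and lies among the last $2^{i+1}-1\le\nu$ samples. Its interval contains $r$ by (E1). The selection rule therefore reaches level $j$, so $\widehat R_k(x)$ and $r$ both lie in the level-$j$ interval. The upper endpoint of this interval is at least $\overline z_k(x)$, and its lower endpoint is at most $\underline z_k(x)$. Its length is at most $2\sqrt{\Lambda/2^j}\le4\sqrt{\Lambda/(\nu+1)}$.
\end{proof}

\begin{lemma}\textbf{(Accumulated index errors)}\label{lem:acc}
Let $\mc C_0\subseteq\mc C$. On $\mc E$, a pair $x\notin\mc C$ is never marked and satisfies $U_k(x)\ge R_k(x)$. Moreover,
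\begin{align}
\sum_k\max_{x\text{ marked}}(R_k-U_k)_+(x)&=\tO(\sqrt{GLK}),\label{eq:under}\\
\sum_k\sum_{x\text{ visited in episode }k}(U_k-R_k)_+(x)&=\tO\big(\sqrt{(d+GL)HK}\big)+dw.\label{eq:over}
\end{align}
\end{lemma}
\begin{proof}
For $x\notin\mc C$, every interval contains the constant mean. This proves the first claim.

Let $x$ be marked, let $k$ be the $t$-th episode of its deployment, and let $\nu$ count the earlier visits to $x$ in this deployment. Take the least $j\geq0$ with $4^j>\nu$, so that $2^j\le2\sqrt{\nu+1}$. If $t\ge2^jW$, counter $j$ was reset during this deployment, and hence $c_k^j(x)\le\nu<4^j$. Then $8\sqrt\Lambda\beta_k(x)\ge4\sqrt{\Lambda/(\nu+1)}$, and Lemma~\ref{lem:age} gives $U_k(x)\ge R_k(x)$. If $t<2^jW$, then $\sqrt{\nu+1}>t/(2W)$, and Lemma~\ref{lem:age} gives $R_k(x)-U_k(x)\le8\sqrt\Lambda W/t$. Summing over $t$ and over deployments gives at most $8\sqrt\Lambda WL(1+\log K)$. As $WL\le2\sqrt{GLK}$, this proves \eqref{eq:under}.

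For \eqref{eq:over}, group the visits by pair, and for pairs in $\mc C$ also by deployment. There are at most $d+GL$ groups and $HK$ visits. For a visit preceded by $\nu$ others in its group, Lemma~\ref{lem:age} gives
\[
(U_k-R_k)_+(x)\le4\sqrt{\Lambda/(\nu+1)}+\big[\overline z_{k_0}(x)-\overline z_k(x)\big]+8\sqrt\Lambda\,\beta_k(x)\mathbf 1\{x\in\mc C\}.
\]
By Cauchy--Schwarz, the first term sums to at most $8\sqrt{\Lambda(d+GL)HK}$. The second sums to at most $w$ per pair, because $\overline z_k(x)$ decreases by at most one in total.

For the third term, suppose $x$ is visited $n$ times. Level $j$ qualifies in the definition of $\beta_k(x)$ on at most $\min\{n,\,4^j(K/(2^jW)+1)\}$ of these visits. It thus contributes at most $K/W+\min\{2^{-j}n,2^j\}\le K/W+\sqrt n$ to the sum of $\beta_k(x)$. Summing over levels and over $x\in\mc C$ gives $\tO(GK/W+\sqrt{GHK})$, and $GK/W\le\sqrt{GLK}$.
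\end{proof}

\subsection{From Reward Indices to Policy Loss}

The indices are not always optimistic, so we need a comparison that allows errors of both signs.

\begin{lemma}\textbf{(Planning with an inexact reward)}\label{lem:plan}
Suppose episode $k$ plans with $U$. On $\mc E$, for every $f\in\mc F$,
\[
J^*(f)-\ip{q_k}{f}\le11\max_\pi\ip{q^\pi}{(f-U)_+}+6\ip{q_k}{(U-f)_++b_k}.
\]
\end{lemma}
\begin{proof}
Write $\Phi$ for the maximum on the right. Let $V^*=V_f^*$, let $\pi^*$ be a deterministic policy optimal for $f$ at all states, and let $V$ be the value of $\pi_k$ under $f$. Put $\delta^-:=(V^*-\overline V)_+$ and $\delta^+:=(\overline V-V)_+$. Both take values in $[0,H]$. Since $V\le V^*$, we have $|\overline V-V^*|\le\delta^-+\delta^+$.

Take $x=(s,\pi^*(s))$. If $\overline Q(x)=H$, then $\delta^-(s)=0$. Otherwise,
\[
V^*(s)-\overline V(s)\le(f-U)(x)-b_k(x)+(P_x-\widehat P_{k,x})V^*+\widehat P_{k,x}\delta^-.
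\]
By (E2) and (E3), in both cases $\delta^-(s)\le(f-U)_+(x)+(1+1/H)P_x\delta^-$. Unrolling shows that $\delta^-(s)$ is at most $e$ times the value of $\pi^*$ from $s$ under the reward $(f-U)_+$. Consider the policy that follows $\pi_k$ before layer $h$ and $\pi^*$ from then on. It shows that
\begin{equation}\label{eq:minus}
\E^{\pi_k}[\delta^-(s_h)]\le e\Phi\qquad\text{for every }h.
\end{equation}

Now take $x=(s,\pi_k(s))$ and write
\[
\widehat P_{k,x}\overline V-P_xV=P_x(\overline V-V)+(\widehat P_{k,x}-P_x)V^*+(\widehat P_{k,x}-P_x)(\overline V-V^*).
\]
By \eqref{eq:plan}, (E2) and (E3),
\[
\delta^+(s)\le(U-f)_+(x)+2b_k(x)+(1+1/H)P_x\delta^++P_x\delta^-/H.
\]
Unrolling and using \eqref{eq:minus} gives $\rho^\top\delta^+\le e\ip{q_k}{(U-f)_++2b_k}+e^2\Phi$. The loss is at most $\rho^\top(\delta^-+\delta^+)$. The claim follows from $e+e^2\le11$ and $2e\le6$.
\end{proof}

Replacing occupancies by realized visits and summing over the visits to each pair, we also obtain
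\begin{equation}\label{eq:Gamma}
\Gamma:=\E\sum_k\ip{q_k}{b_k}=\tO\big(\sqrt{H^3dK}+H^2Sd\big).
\end{equation}

\begin{lemma}\textbf{(Entries not yet marked)}\label{lem:audit}
Let $\mc C_0=\varnothing$ and $p>0$. Let $u_k$ equal $(R_k-U_k)_+$ on unmarked pairs and zero on marked pairs. Then
\[
\E\Big[\mathbf 1_{\mc E}\sum_k\max_\pi\ip{q^\pi}{u_k}\Big]\le\sqrt{80HG\Lambda(L+K/w)K}+\frac dp(Gw+12\Gamma+1).
\]
\end{lemma}
\begin{proof}
On $\mc E$, only pairs in $\mc C$ contribute, by Lemma~\ref{lem:acc}. A \emph{piece} is a nonempty intersection of a block and a deployment. There are at most $L+K/w$ pieces. On a piece $I$, the function $u_k$ equals a fixed function $u_I$, which is determined before the audit decision of the block. For $x\in\mc C$, call $(I,x)$ \emph{heavy} if $|I|\mu(x)u_I(x)^2>80\Lambda$.

By Cauchy--Schwarz and $q^\pi\le\mu$, the pairs that are not heavy contribute at most $\sqrt{80HG\Lambda/|I|}$ to $\ip{q^\pi}{u_I}$. Summing over episodes and pieces gives the first term of the bound.

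In a block $T$, the heavy contribution of $x$ is at most
\[
c_T(x):=\mu(x)\sum_{I\subseteq T:\ (I,x)\text{ heavy}}|I|\le w.
\]
This quantity is determined before the audit decision. Hence $\E\sum_{T,x}c_T(x)=(d/p)\E X$, where $X:=\sum_{T,x}c_T(x)\mathbf 1\{T\text{ audits }x\}$. We bound $X$ on $\mc E$. Let $T$ audit $x$.

Suppose first that some heavy $(I,x)$ with $I\subseteq T$ has $\sum_{k\in I}q_k(x)\ge|I|\mu(x)/2$. Since $|I|\mu(x)>80\Lambda$, (E4) gives at least $|I|\mu(x)/5$ visits in $I$. Let $r$ be the mean reward of $x$ on $I$. By Lemma~\ref{lem:age}, at the end of $I$,
\[
\underline z(x)\ge r-\sqrt{80\Lambda/(|I|\mu(x))}>r-u_I(x)=\overline z_{k_0}(x).
\]
So $x$ is marked in all later blocks. This case occurs at most once per pair, and contributes at most $Gw$ to $X$.

In the other case, apply Lemma~\ref{lem:plan} with $f=U=\mathbf 1_x$. Every heavy $(I,x)$ with $I\subseteq T$ then satisfies
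\[
|I|\mu(x)/2\le\sum_{k\in I}(\mu(x)-q_k(x))\le6\sum_{k\in I}\ip{q_k}{b_k}.
\]
Each block audits at most one pair, so $X\le Gw+12\sum_k\ip{q_k}{b_k}$ on $\mc E$. Since $X\le K$ always, $\E X\le Gw+12\Gamma+1$.
\end{proof}

\subsection{From Limited Memory to Regret}

A \emph{task} is a noiseless reward function. Entropy $\mathbb H$ and mutual information $\mathbb I$ are measured in bits.

\begin{lemma}\textbf{(Memory bottleneck)}\label{lem:bottle}
Let $\rho$ be uniform on $\mc S_1$, let $\Omega$ be a finite set of tasks, and put $N:=|\mc S_1||\Omega|$. Let $Z$ be a random element of $\{\pm1\}^{\mc S_1\times\Omega}$. Let $P^Z$ be a kernel that depends on $Z$ only in the first layer, and let $P^0$ be a fixed kernel. Suppose that:
\begin{itemize}
\item[(i)] $\mathbb H(Z)\ge7N/8$ and $M\le N/16$;
\item[(ii)] $\sum_a\chi^2(P^Z_{s,a}\,\|\,P^0_{s,a})\le NL/(64K)$ for every $s\in\mc S_1$ and every value of $Z$;
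\item[(iii)] under $P^Z$ and any task $\omega$, we have $V^*(s)-Q^*(s,a)\ge\gamma$ whenever $s\in\mc S_1$ and $(-1)^a\ne Z_{s,\omega}$.
\end{itemize}
Then every informed $M$-bit learner has $\mc R_K\ge\gamma K/5$ for some value of $Z$ and some sequence of at most $L$ deployments with tasks in $\Omega$.
\end{lemma}
\begin{proof}
Use deployments of length $\lceil K/L\rceil\le2K/L$, the last possibly shorter. Draw $Z$ once, and draw an independent uniform task for each deployment. Fix a deployment. Let $\omega^\circ$ be its task, and let $\mathsf m\in\{0,1\}^M$ be the string carried into it.

For each episode of this deployment, draw in advance the initial state and one successor for \emph{every} first action. Call this array $Y$. Let $\xi$ consist of the learner's seed and the randomness driving the later transitions in this deployment. Then $\xi$ is independent of $(Z,Y)$, and $\omega^\circ$ is independent of $(Z,Y,\xi,\mathsf m)$.

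The information $\mathbb I(Z;Y)$ is at most the expected relative entropy between the laws of $Y$ under $P^Z$ and under $P^0$. In nats, relative entropy is at most $\chi^2$. The chain rule and (ii) therefore give $\mathbb I(Z;Y)\le N/(32\log2)\le N/16$. By (i),
\begin{equation}\label{eq:entropy}
\sum_{s,\omega}\mathbb H(Z_{s,\omega}\mid\mathsf m,Y,\xi)\ge\mathbb H(Z\mid\mathsf m,Y,\xi)\ge\mathbb H(Z)-\mathbb I(Z;Y)-M\ge\frac{3N}4.
\end{equation}

Fix an episode $k$ of the deployment, and let $Y_{<k}$ be the part of $Y$ for earlier episodes. Let $a_{s,\omega}$ be the first action the learner would take in episode $k$ if the task were $\omega$ and this episode started at $s$. It is a function of $(\mathsf m,Y_{<k},\xi)$. Let $\bar p$ be the average over $(s,\omega)$ of $\mathbb P((-1)^{a_{s,\omega}}\ne Z_{s,\omega})$.

Fano's inequality, concavity of the binary entropy $h_2$, and \eqref{eq:entropy} give $h_2(\bar p)\ge3/4>h_2(1/5)$. Hence $\bar p\ge1/5$. The actual initial state and task are jointly uniform and independent of $(Z,\mathsf m,Y_{<k},\xi)$. So the first action has the wrong sign with probability $\bar p$, and by (iii) the episode has expected loss at least $\gamma/5$. Sum over all episodes, and choose $Z$ and the tasks so that the regret is at least its average.
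\end{proof}

To apply this lemma with $N$ of order $S^2A$, we need many tasks whose value functions are orthogonal after centering. The value of a fixed policy is affine in the $G$ changing rewards, so it ranges over at most $G$ dimensions. The \emph{optimal} value function can span exponentially many.

\begin{lemma}\textbf{(Parities from few rewards)}\label{lem:parity}
Let $m=2^\kappa$ with $\kappa\ge2$, and let $\kappa'$ be the least power of two with $\kappa'\ge\kappa$. There is an MDP with $1+\log_2\kappa'$ layers, at most $6m$ states, and first layer $\{0,1\}^\kappa\times\{0,1\}$, with the following property. It has tasks indexed by $g\in\{0,1\}^\kappa$, which agree outside a set of $2\kappa$ pairs, such that
\begin{equation}\label{eq:parity}
V_g^*(y,\sigma)=1-\frac1{2\kappa'}+\frac{(-1)^{\sigma+\ip gy}}{2\kappa'}.
\end{equation}
\end{lemma}
\begin{proof}
Pad $g$ and $y$ with zeros to length $\kappa'$. For a dyadic interval $I\subseteq\{1,\dots,\kappa'\}$, a string $y\in\{0,1\}^I$ and a bit $\sigma$, create a state $(I,y,\sigma)$. It stands for the claim $\ip{g_I}{y}\equiv\sigma\pmod2$. For the full interval, keep only the $m$ padded strings.

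If $|I|>1$, let $I_0$ and $I_1$ be its halves. Action $a$ pays nothing and, with $\alpha:=a\bmod2$, moves to
\[
(I_0,y_{I_0},\alpha)\quad\text{or}\quad(I_1,y_{I_1},\sigma\oplus\alpha),
\]
each with probability $1/2$. If $|I|=1$, action $0$ pays one when the claim is true, and all other rewards are zero. The transitions do not depend on $g$. The rewards depend on $g$ only at action $0$ of the $2\kappa$ states $(\{i\},1,\sigma)$ with $i\le\kappa$.

We show by induction that a true claim has value $1$ and a false claim has value $1-1/|I|$. This is clear for $|I|=1$. For a true claim, one choice of $\alpha$ makes both successors true. For a false claim, each choice makes exactly one successor false, so the value is $\frac12+\frac12(1-2/|I|)$. This gives \eqref{eq:parity}.

Let $F(\ell)$ count the states attached to a proper dyadic interval of length $\ell$ and its dyadic subintervals. Then $F(1)=4$, $F(2)=16$ and $F(\ell)=2^{\ell+1}+2F(\ell/2)$. By induction, $F(\ell)\le2^{\ell+2}$. Since $\kappa'/2\le\kappa-1$, the total is $2m+2F(\kappa'/2)\le6m$.
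\end{proof}

\subsection{Learning with Part of the Model}

We use the following result \cite[Theorem~1]{jin18}. On a stationary instance, Q-learning with Hoeffding bonuses has regret $\mc O(\sqrt{H^5SAn\log(dHK/\delta)})$ over $n\le K$ episodes, with probability at least $1-\delta$. It keeps one value and one count per pair. Its proof covers bounded random rewards, and changes only in constants if each bonus is enlarged by at most a factor of two. Rounding each updated value up to a multiple of $K^{-2}$ is such an enlargement, since the step sizes are at least $1/K$ and the bonuses at least $K^{-1/2}$. So $\mc O(d\log(HK))$ bits suffice.

\begin{lemma}\textbf{(A few successors per pair)}\label{lem:partial}
Suppose $\mc C$ is known. For each integer $B\ge1$, some learner with $\mc O(d(B+\log K)\log(dK))$ bits has
\[
\mc R_K=\tO\big(H\sqrt{GLK}+H^2K\sqrt{G/B}+\mathrm{poly}(S,A,H)K^{2/3}\big).
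\]
\end{lemma}
\begin{proof}
Maintain the index \eqref{eq:index} throughout, with $\mc C_0=\mc C$ and $w=1$. For each pair $x$ in turn, run a fresh copy of Q-learning with reward $\mathbf 1_x$ for $K_1:=\lceil K^{2/3}\rceil$ episodes. These runs cost at most $HdK_1$, and we may assume $dK_1<K$.

Let $n(x)$ be the larger of $1$ and the number of visits to $x$ in its own run. From that run keep the average reward $\widetilde R(x)$ at $x$, and the empirical law $\widetilde P_x$ of the first $\min\{B,n(x)\}$ successors. Use fixed defaults if there was no visit. In each later episode $k$, let $\widetilde U_k$ equal $\widetilde R$ outside $\mc C$, and equal $U_k$ rounded up to a multiple of $1/K$ on $\mc C$. Play a policy $\pi_k$ that is greedy for the optimal values $\widetilde V_k$ of the model $(\widetilde P,\widetilde U_k)$.

The runs are independent. Fix one of the at most $(K+1)^G$ rounded vectors on $\mc C$. The resulting value function on the layer after $x$ depends only on the runs of pairs in later layers, so it is independent of the run of $x$. Apply Hoeffding's inequality with a union bound over vectors, pairs and sample sizes. Except with probability $\mc O(1/K)$, the event $\mc E$ holds, and for all $k$ and $x$ the error $e_k(x):=(\widetilde P_x-P_x)\widetilde V_k$ satisfies
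\[
|e_k(x)|\le H\sqrt{G\Lambda}\,\big(B^{-1/2}+n(x)^{-1/2}\big).
\]
Likewise $|\widetilde R(x)-R_k(x)|\le\sqrt{\Lambda/n(x)}$ for $x\notin\mc C$.

The Q-learning bound with $\delta=1/(dK)$ and (E4) also give $n(x)\ge\mu(x)K_1/2-\Psi\sqrt{K_1}$ for all $x$, where $1\le\Psi=\tO(\sqrt{H^5SA})$. Either $\mu(x)\le4\Psi/\sqrt{K_1}$ or $n(x)\ge\mu(x)K_1/4$. In both cases,
\begin{equation}\label{eq:reach}
\mu(x)/\sqrt{n(x)}\le4\Psi K^{-1/3}.
\end{equation}

Sum the Bellman inequalities of the fitted model against a true occupancy $q^\pi$. This gives $\ip{q^\pi}{\widetilde U_k+e_k}\le\rho^\top\widetilde V_k$, with equality for $\pi_k$. So the loss in episode $k$ is at most $\ip{q^*-q_k}{R_k-\widetilde U_k-e_k}$, where $q^*$ is an optimal occupancy for $R_k$.

By \eqref{eq:reach}, the error $e_k$ and the reward errors outside $\mc C$ contribute $\tO(H^2\sqrt{G/B}+\mathrm{poly}(S,A,H)K^{-1/3})$ per episode. Rounding contributes at most $H/K$. By Lemma~\ref{lem:acc}, the errors of $U_k$ on $\mc C$ contribute $\tO(H\sqrt{GLK}+\sqrt{dHK}+d)$ in total expectation. The failure event adds $\mc O(H)$.
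\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[$\bullet$ \textbf{Proof of Theorem~\ref{thm:upper}}]
Audits cost at most $HpK$ in expectation, and the complement of $\mc E$ costs at most one. In the remaining episodes, apply Lemma~\ref{lem:plan} with $f=R_k$ and $U=U_k$. This gives
\[
\mc R_K\le HpK+1+6\Gamma+6\,\E\sum_k\ip{q_k}{(U_k-R_k)_+}+11\,\E\Big[\mathbf 1_{\mc E}\sum_k\max_\pi\ip{q^\pi}{(R_k-U_k)_+}\Big].
\]
The first expectation equals the expectation of the left side of \eqref{eq:over}. That sum never exceeds $HK$, so its expectation is $\tO(\sqrt{(d+GL)HK})+dw$. In the second expectation, marked pairs contribute $\tO(H\sqrt{GLK})$ by \eqref{eq:under}.

In case (a), unmarked pairs lie outside $\mc C$ and contribute nothing, so \eqref{eq:Gamma} completes the proof. In case (b), they are covered by Lemma~\ref{lem:audit}. Substituting $w$, $p$, $G\le d$ and \eqref{eq:Gamma} bounds their contribution by $\tO(\sqrt{HGLK}+H^2Sd^2K^{3/4})$. The last term also absorbs the other terms that do not involve $L$.
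\end{proof}

\begin{proof}[$\bullet$ \textbf{Proof of Theorem~\ref{thm:lower}}]
Let $m=2^\kappa$ be the least power of two with $m\ge96M/(SA)$. Then $96\le m\le192M/(SA)\le S/16$. Put $A':=\lfloor A/2\rfloor\ge A/3$ and $\lambda:=\lceil\log_2A\rceil$. Assign action $a$ to the group $j(a):=\lfloor a/2\rfloor\bmod A'$. Every group contains actions of both parities. We write group numbers with $\lambda$ binary digits.

\emph{States and tasks.} A task is a pair $\omega=(j,g)$ with $0\le j<A'$ and $g\in\{0,1\}^\kappa$. Place the MDP of Lemma~\ref{lem:parity}, with task $g$, in layers $2,\dots,H$, where $H=2+\log_2\kappa'$. Add $2\lambda$ \emph{checking states} $(i,c)\in\{1,\dots,\lambda\}\times\{0,1\}$ to layer $2$. At $(i,c)$, action $0$ pays $\mathbf 1\{j_i=c\}$ and the other actions pay zero. From there the episode follows a common chain of $H-2$ states without reward.

This uses at most $7m+2\lambda\le S/2$ states. All other states form $\mc S_1$ and give no reward. Hence $N=|\mc S_1|A'm\ge SAm/6\ge16M$. At most $2\kappa+2\lambda\le2\log_2(SA)$ entries depend on the task. Since $\kappa'\le2\log_2S$, the horizon is as claimed.

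\emph{Hidden signs.} Let $\mc Z$ be the set of sign vectors $z=(z_g)_{g\in\{0,1\}^\kappa}$ with
\[
\max_y\Big|\sum_gz_g(-1)^{\ip gy}\Big|\le\sqrt{2m\log(4m)}.
\]
By Hoeffding's inequality and a union bound over $y$, we have $|\mc Z|\ge2^{m-1}$. For each $(s,j)$, draw $(Z_{s,(j,g)})_g$ independently and uniformly from $\mc Z$. Then $\mathbb H(Z)\ge N(1-1/m)$, so condition (i) of Lemma~\ref{lem:bottle} holds.

\emph{First-layer rows.} Set
\[
\Delta:=\min\left\{\sqrt{\frac{SL}{192K}},\ \frac1{\sqrt{2m\log(4m)}}\right\},\qquad
\theta_{s,j}(y):=\Delta\sum_gZ_{s,(j,g)}(-1)^{\ip gy}\in[-1,1].
\]
The row $P^Z_{s,a}$ puts mass $1/(2\lambda)$ on each of the $\lambda$ checking states $(i,j(a)_i)$. On each entry state $(y,\sigma)$ of the parity MDP it puts mass
\[
\frac{1+(-1)^{a+\sigma}\theta_{s,j(a)}(y)}{4m}.
\]
These masses are nonnegative and sum to one. Let $P^0$ be the kernel with $\theta=0$. By Parseval's identity,
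\[
\chi^2(P^Z_{s,a}\,\|\,P^0_{s,a})=\frac1{2m}\sum_y\theta_{s,j(a)}(y)^2=\frac{m\Delta^2}2.
\]
The sum over actions is at most $SAmL/(384K)\le NL/(64K)$, which is (ii).

\emph{Gaps.} Let $\mathrm{dist}$ denote Hamming distance. Under task $(j,g)$, equation \eqref{eq:parity} and the orthogonality of parities give
\[
Q^*(s,a)=1-\frac1{4\kappa'}-\frac{\mathrm{dist}(j(a),j)}{2\lambda}+\frac{\Delta(-1)^aZ_{s,(j(a),g)}}{4\kappa'}.
\]
An action in group $j$ with $(-1)^a=Z_{s,(j,g)}$ is optimal. An action in group $j$ with the other sign loses $\Delta/(2\kappa')$. An action outside group $j$ loses at least $1/(2\lambda)$. So (iii) holds with $\gamma=\Delta/(4\log_2(SA))$. Lemma~\ref{lem:bottle}, together with $m\le192M/(SA)$ and $4m\le S$, gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[$\bullet$ \textbf{Proof of Theorem~\ref{thm:one}}]
Let $m:=\lceil32M/S\rceil\le33M/S$ and $\Omega:=\{1,\dots,m\}$. Layer $3$ has a goal state and a null state. Under task $\omega$, action $0$ at the goal pays $u:=(3\omega-1)/(3m)$. This is the only changing entry. Layer $2$ has states $y=1,\dots,3m$. There, action $0$ pays $y/(3m)$ and leads to the null state, while action $1$ leads to the goal. All other rewards are zero. Thus $V^*(y)=\max\{y/(3m),u\}$.

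The remaining $S-3m-2\ge S/2$ states form $\mc S_1$, so $N\ge Sm/2\ge16M$. Let $Z$ be uniform; then (i) holds. Let $\phi$ take the values $(1,-2,1)$ on each triple $(3i-2,3i-1,3i)$. Put $\Delta:=\sqrt{SmL/(512K)}$, which is at most $1/2$ because $K\ge LM$. For $y$ in triple $i$, set
\[
P^Z_{s,a}(y):=\frac{1+\Delta(-1)^aZ_{s,i}\,\phi(y)}{3m}.
\]
Each row has $\chi^2$-divergence $2\Delta^2$ from the uniform row, and $4\Delta^2\le NL/(64K)$. This is (ii).

The function $V^*$ is affine on every triple $i\ne\omega$, so these triples contribute nothing that depends on $a$. On triple $\omega$ it takes the values $(u,u,u+1/(3m))$. Hence $Q^*(s,a)$ equals a constant plus $\Delta(-1)^aZ_{s,\omega}/(9m^2)$, and (iii) holds with $\gamma=2\Delta/(9m^2)$. Lemma~\ref{lem:bottle} gives $\mc R_K\gtrsim m^{-3/2}\sqrt{SLK}$.
\end{proof}

\begin{proof}[$\bullet$ \textbf{Proof of Corollary~\ref{cor}}]
Here $G$ and $H$ are at most logarithmic in $K$. Theorem~\ref{thm:lower} gives the lower bound involving the minimum. For any memory size, embed a two-armed Bernoulli bandit that is redrawn independently in each deployment. Its Bayesian regret over $n$ rounds is $\Omega(\sqrt n)$ \cite[Theorem~5.1]{acfs}, so $\ell^*(M)\gtrsim\sqrt\epsilon$.

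For the upper bounds, take $C$ large. Theorem~\ref{thm:upper}(a) gives $\tO(\sqrt\epsilon)$ in the second memory range. In the first range, restarting Q-learning at each boundary gives $\tO(\sqrt{S\epsilon})$ by Cauchy--Schwarz. Lemma~\ref{lem:partial}, with $B$ of order $M/(S\log K)$, gives $\tO(\sqrt\epsilon+\sqrt{S/M})$. In each case, $K\ge S^C/\epsilon^2$ makes the remaining terms of the average loss $\tO(\sqrt\epsilon)$. In the first range, use the better of the two learners.
\end{proof}

\section{Conclusion}

Under local reward changes, model-free tabular learners are polynomially worse than model-based ones. Stored dynamics and a separate history for each reward entry give an average loss of $\tO(H\sqrt{G\epsilon})$ on long runs. When changes are rare, any learner with $o(S^2A)$ bits can be forced to lose $\widetilde\Omega(\sqrt{S\epsilon})$ by logarithmically many changing entries. Our trade-off is tight up to logarithmic factors only for fixed $A$. For growing $A$, a factor $\sqrt A$ remains between Theorem~\ref{thm:lower} and restarted Q-learning. We have not optimized the dependence on $H$ or the cost of locating $\mc C$, and Algorithm~\ref{alg} takes $L$ and $G$ as inputs.

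\end{document}
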